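# The Computational Limits of Data Augmentation Loss Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmented loss invariant regularization (DAIR) penalizes the difference between the losses of a sample and its augmentation. If some perfectly invariant model has training loss $\tau$, the global minimizer of DAIR with strength $\lambda$ has inconsistency at most $\tau/\lambda$. We determine how much of this guarantee is attainable in polynomial time for linear softmax classifiers, on worst-case training sets and assuming $\mathrm P\ne\mathrm{NP}$.

With $K\ge3$ classes and small constant $\tau$, there are essentially two options. The zero model is perfectly consistent and has loss $\log K$. Minimizing the larger loss in each pair gives loss and inconsistency at most $\tau$. It is NP-hard to obtain loss below $\log K-\varepsilon$ together with inconsistency below $(1-\varepsilon)\tau$. With two classes, perfect invariance is a convex constraint and this obstruction disappears.

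For every $K\ge2$, we also show that the approximation threshold of the DAIR-SQ objective is exactly $(1+2\lambda)^2/(1+4\lambda)$. An explicit convex objective attains it over bounded weights, up to a vanishing additive error.

## 1 Introduction

Robustness to a transformation is often sought by training on pairs of original and transformed samples. Huang et al. (2021) proposed DAIR, which asks the two members of a pair to have equal losses. It therefore applies even when the transformation changes the label.

Their analysis has two parts. Their Proposition 3 bounds the inconsistency of a *global minimizer* by $\tau/\lambda$. Their Theorem 4 shows that gradient descent approaches *stationarity* in logistic regression. The objective is nonconvex, so the second result does not deliver the first. We ask how far any efficient algorithm can close this gap.

**Consistency regularization** has been analyzed statistically at the feature level by Yang et al. (2022). For a linear model, equality of the logits on each pair is a linear constraint, and training remains convex.

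**Convex surrogates** are known for other penalties on the spread of losses. Duchi & Namkoong (2019) give one for variance regularization. Maccheroni et al. (2009) replace the mean–variance functional by its monotone envelope, and we apply that operation to DAIR. Minimizing the largest loss over augmented copies is the MaxUp method of Gong et al. (2021).

**Hardness of invariant learning** is the closest line of work. Gu et al. (2025) prove that finding a feature set whose regression coefficients agree across environments is NP-hard. Zhou et al. (2026) give conditional hardness for removing spurious correlations. These results concern invariance across environments. We know of no earlier hardness result for paired loss consistency.

Our reduction borrows two ideas. Encoding Label Cover assignments as coordinate vectors and testing them with random linear forms follows Guruswami et al. (2016) and Briët et al. (2017). Turning a relaxation gap into a hardness result follows the paradigm of Raghavendra (2008), although we do not use the Unique Games Conjecture.

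In this paper, we give matching upper and lower bounds for linear softmax models. Theorem 4 shows that, for $K\ge3$ and small $\tau$, no efficient algorithm can guarantee the bound $\tau/\lambda$ for any $\lambda>1$ while beating the loss of uniform guessing by a fixed margin, unless $\mathrm P=\mathrm{NP}$. Theorem 5 gives the exact approximation threshold of the DAIR objective. The main ingredient is a reduction that hides an *exactly* invariant model inside an arbitrary training set. All proofs are in the appendix.

## 2 Loss Consistency in Linear Classification

Fix the number of classes $K\ge2$. For weights $\theta\in\mathbb R^{K\times d}$ and a sample $z=(x,y)$, let

$$\ell(z;\theta)=\ell(\theta x,y),\qquad \ell(a,y)=\log\sum_{c=1}^K e^{a_c-a_y}.$$

The case $K=2$ is logistic regression. A training set $S$ is a finite list of pairs $(z,\tilde z)$ with rational features. We write $\widehat{\mathbb E}$ for the average over $S$, and $\ell,\tilde\ell$ for the two losses in a pair.

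A *regularizer* is a continuous symmetric function $\mathcal R:[0,\infty)^2\to[0,\infty)$ that vanishes exactly on the diagonal. We call it *admissible* if it is also convex, positively homogeneous of degree one, and normalized by $\mathcal R(1,0)=1$. Both loss-level regularizers of Huang et al. are admissible:

$$\mathcal R_{\rm sq}(p,q)=(\sqrt p-\sqrt q)^2,\qquad \mathcal R_{\rm L1}(p,q)=|p-q|.$$

Define the training loss, the inconsistency and the max loss by

$$L_S(\theta)=\widehat{\mathbb E}\,\frac{\ell+\tilde\ell}2,\qquad R_S(\theta)=\widehat{\mathbb E}\,\mathcal R(\ell,\tilde\ell),\qquad M_S(\theta)=\widehat{\mathbb E}\max\{\ell,\tilde\ell\}.$$

For $\lambda>0$, put $\Phi(p,q)=\frac{p+q}2+\lambda\mathcal R(p,q)$ and

$$F_S(\theta)=\widehat{\mathbb E}\,\Phi(\ell,\tilde\ell)=L_S(\theta)+\lambda R_S(\theta).\tag{DAIR}$$

A model $\tilde\theta$ is *perfectly invariant* if $R_S(\tilde\theta)=0$. If such a model has $L_S(\tilde\theta)\le\tau$, then a global minimizer $\theta^\star_\lambda$ has $F_S(\theta^\star_\lambda)\le\tau$. Hence

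$$L_S(\theta^\star_\lambda)\le\tau,\qquad R_S(\theta^\star_\lambda)\le\tau/\lambda.\tag{1}$$

### 2.1 Why is stationarity not enough?

**Toy example: one shrunken sample.** Consider binary logistic regression with a scalar weight and a single pair. Both labels are positive, $x=1$ and $\tilde x=\kappa$.

**Proposition 1.** *For every $\lambda>0$ there is $\kappa>0$ such that the DAIR-SQ objective has infimum $0$, yet gradient descent from $0$ with any sufficiently small step size never goes below $1/3$.*

The cause is that $\Phi$ is not monotone. When one loss is much smaller than the other, lowering it further raises the objective.

### 2.2 What can convex optimization achieve?

We remove this effect by passing to the monotone envelope:

$$\Phi^\uparrow(p,q)=\inf_{p'\ge p,\ q'\ge q}\Phi(p',q'),\qquad F_S^\uparrow(\theta)=\widehat{\mathbb E}\,\Phi^\uparrow(\ell,\tilde\ell).$$

For admissible $\mathcal R$, let $s_*$ minimize $\Phi(1,s)$ over $[0,1]$, and define

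$$\alpha=\frac{\Phi(1,0)}{\Phi(1,s_*)}.$$

**Lemma 2.** *For admissible $\mathcal R$, the function $\Phi^\uparrow$ is symmetric, convex, homogeneous, nondecreasing and $1$-Lipschitz in the maximum norm. It satisfies $\Phi^\uparrow\le\Phi\le\alpha\Phi^\uparrow$, and*

$$\Phi^\uparrow(p,q)=\Phi\big(p,\max\{q,s_*p\}\big)\qquad\text{for }p\ge q.$$

*For DAIR-SQ and DAIR-L1,*

$$\alpha_{\rm sq}=\frac{(1+2\lambda)^2}{1+4\lambda},\qquad \alpha_{\rm L1}=\max\Big\{1,\ \tfrac12+\lambda\Big\}.$$

As in the convergence theorem of Huang et al., suppose that features have norm at most $\mathcal D_x$. Let $\Theta=\{\theta:\|\theta\|_F\le\mathcal D_\theta\}$.

**Proposition 3.** *Let $\mathcal R$ be admissible and $\Delta=\sqrt2\,\mathcal D_x\mathcal D_\theta/\sqrt T$. Each of the following is achieved by $T$ projected subgradient steps on a convex problem.*

*(a) Minimizing $F_S^\uparrow$ gives $F_S(\hat\theta)\le\alpha\,(\min_\Theta F_S+\Delta)$.*

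*(b) If $\Theta$ contains a perfectly invariant model of loss at most $\tau$, minimizing $M_S$ gives $L_S(\hat\theta)\le\tau+\Delta$ and $R_S(\hat\theta)\le\tau+\Delta$.*

*(c) If in addition $K=2$, one can obtain $L_S(\hat\theta)\le\tau+\Delta$ and $R_S(\hat\theta)=0$.*

Part (b) matches (1) at $\lambda=1$ without using a consistency penalty.

## 3 Matching Lower Bounds

In this section, $K$, $\mathcal R$ and all numerical parameters are fixed constants.

The hard training sets in Theorems 4–6 use label-preserving pairs and have $\mathcal D_x=O(1)$. Their YES models have norm $O(\sqrt d)$, while the NO conclusions hold for weights of every norm. Proposition 3 therefore applies to these instances with polynomially many steps.

### 3.1 How consistent can an efficiently trained model be?

**Theorem 4.** *Let $K\ge3$, let $\mathcal R$ be admissible, and let $\varepsilon\in(0,1)$. For every sufficiently small constant $\tau>0$, it is NP-hard to distinguish the following cases.*

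- *YES: some $\theta$ has $L_S(\theta)\le\tau$ and $R_S(\theta)=0$.*
- *NO: every $\theta$ has $L_S(\theta)>\log K-\varepsilon$ or $R_S(\theta)>(1-\varepsilon)\tau$.*

The theorem is sharp in three respects:

- The level $\log K$ cannot be raised, because the zero model has $L_S=\log K$ and $R_S=0$.
- The coefficient of $\tau$ cannot exceed $1$, by Proposition 3(b).
- Three classes are needed, by Proposition 3(c).

So in the worst case, for small $\tau$, an efficient algorithm cannot trade loss for consistency. Allowing the loss to grow from $\tau$ to $\log K-\varepsilon$ improves the attainable inconsistency by at most a factor $1-\varepsilon$.

The theorem also has a consequence for the objective itself. If $\lambda\ge\log K/((1-\varepsilon)\tau)$, it is NP-hard to find a model with $F_S\le\log K-2\varepsilon$, even when the optimum is at most $\tau$.

### 3.2 How well can the DAIR objective be approximated?

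**Theorem 5.** *Let $K\ge2$, let $\mathcal R$ be admissible, and let $\lambda>0$. For every $r$ with $1\le r<\alpha$ there is a constant $a>0$ such that it is NP-hard to distinguish $\inf F_S\le a$ from $\inf F_S>ra$.*

The gap is a constant, so the additive error in Proposition 3(a) is immaterial. Thus $\alpha$ is the exact approximation threshold, including in the logistic setting of Huang et al.

| $\lambda$ | $1/2$ | $1$ | $10$ | $\lambda\to\infty$ |
|---|---|---|---|---|
| DAIR-SQ | $4/3$ | $9/5$ | $441/41$ | $\lambda+3/4+o(1)$ |
| DAIR-L1 | $1$ | $3/2$ | $21/2$ | $\lambda+1/2$ |

Every admissible regularizer has $\alpha\ge\frac12+\lambda$, because $\Phi(1,s_*)\le\Phi(1,1)=1$. No redesign within this class avoids linear growth in $\lambda$.

### 3.3 Why does the square root matter?

Huang et al. note that $\mathcal R_{\rm sq}$ scales like the loss, which eases tuning. Dropping the square roots also has a computational cost.

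**Theorem 6.** *Let $K\ge2$, $\lambda>0$ and $\mathcal R(p,q)=(p-q)^2$. The conclusion of Theorem 5 holds for every constant $r\ge1$.*

### 3.4 Where does the hardness come from?

The three theorems follow from one reduction, which applies to any fixed training set.

**Proposition 7.** *Fix a regularizer, a training set $S$ with $m$ pairs, a model $w$, and constants $C,\delta>0$. Let $p_j\ge q_j$ be the losses of $w$ on pair $j$. For each option below, there is a polynomial-time map from 3SAT formulas to training sets $S'$ such that a satisfiable formula yields a model $\theta$ with the stated property.*

*(a) For $K\ge3$: $\ R_{S'}(\theta)=0$ and $L_{S'}(\theta)\le M_S(w)+\delta$.*

*(b) For $K\ge2$, fixed $\lambda$ and fixed targets $q_j^*\in[q_j,p_j]$: $\ F_{S'}(\theta)\le\frac1m\sum_j\Phi(p_j,q_j^*)+2\delta$.*

*In both options, if the formula is unsatisfiable, then for every $\theta$ with $L_{S'}(\theta)\le C$ there is $w'$ with*

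$$L_S(w')\le L_{S'}(\theta)+\delta,\qquad R_S(w')\le R_{S'}(\theta)+\delta.\tag{2}$$

A satisfying assignment lets the model raise the smaller loss in each pair to a chosen level. Without one, the model can do essentially nothing that was not already possible on $S$.

## 4 Conclusion

For linear softmax classifiers, we determined how much of the global optimality theory of DAIR survives in polynomial time, assuming $\mathrm P\ne\mathrm{NP}$. The monotone envelope gives the best approximation ratio. With at least three classes and small invariant loss, the max loss gives the best worst-case consistency among models that beat uniform guessing by a fixed margin. It remains open which natural assumptions on the augmenter make (1) efficiently attainable.

## 5 Limitations & Broader Impact

The lower bounds concern training objectives on worst-case data. The hard instances are not linearly separable, and they contain pairs on which the augmenter acts as the identity. The invariant model in Theorem 4 may have irrational weights. We do not treat the squared loss, hidden layers or test accuracy, so the results do not contradict the empirical gains reported for DAIR.

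# Appendix

Appendix A proves the results of Section 2. Appendix B gives the reduction. Appendix C constructs the training set to which it is applied and proves Theorems 4–6.

We use three standard facts. The function $\ell(\cdot,y)$ is convex, and

$$\max_c(a_c-a_y)\le\ell(a,y)\le\max_c(a_c-a_y)+\log K,\tag{3}$$

$$|\ell(a+s,y)-\ell(a,y)|\le\operatorname{osc}(s):=\max_cs_c-\min_cs_c.\tag{4}$$

## A Proofs for Section 2

### A.1 Proof of the toy example (Proposition 1)

Let $\psi(\theta)=\log(1+e^{-\theta})$. The objective is $f(\theta)=\Phi(\psi(\theta),\psi(\kappa\theta))$. It tends to $0$ as $\theta\to\infty$, and $f'(0)=-(1+\kappa)/4<0$.

We have $\partial_p\Phi=\frac12+\lambda-\lambda\sqrt{q/p}$. Choose $b>0$ so large that this is negative at $(\psi(b),\log2)$. Since $\psi'<0$, we get $f'(b)>0$ when $\kappa=0$. By continuity, some $\kappa>0$ satisfies both $f'(b)>0$ and $\psi(\kappa b)\ge2/3$.

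For step size $\eta\le1/\max_{[0,b]}|f''|$, the map $\theta\mapsto\theta-\eta f'(\theta)$ is nondecreasing on $[0,b]$. It moves $0$ to the right and $b$ to the left, so it preserves $[0,b]$. On this interval, $f\ge\psi(\kappa b)/2\ge1/3$. ∎

### A.2 Proof of the envelope formula (Lemma 2)

Symmetry, monotonicity, homogeneity and $\Phi^\uparrow\le\Phi$ follow from the definition. Convexity holds because $\Phi^\uparrow$ is a partial infimum of a convex function. Hence $\Phi^\uparrow$ is subadditive, and

$$\Phi^\uparrow(p+\delta,q+\delta)\le\Phi^\uparrow(p,q)+\Phi(\delta,\delta)=\Phi^\uparrow(p,q)+\delta.$$

With monotonicity, this gives the Lipschitz bound.

Let $g(s)=\Phi(1,s)$. It is convex, with $g(1)=1$ and $g(s)>1$ for $s>1$. So $g$ is nonincreasing on $[0,s_*]$ and nondecreasing on $[s_*,\infty)$. Take $p\ge q$ with $p>0$, and any $p'\ge p$, $q'\ge q$.

*Case $q\le s_*p$.* We have $\Phi(p',q')=p'g(q'/p')\ge p\,g(s_*)$, with equality at $(p,s_*p)$. Moreover,
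$$\Phi(p,q)=p\,g(q/p)\le p\,g(0)=\alpha\,\Phi^\uparrow(p,q).$$

*Case $q>s_*p$.* Dividing $(p',q')$ by $\min\{p'/p,q'/q\}\ge1$ keeps it feasible and does not increase $\Phi$. So we may assume $p'=p$ or $q'=q$. In these two cases,

$$\Phi(p,q')=p\,g(q'/p)\ge p\,g(q/p),\qquad \Phi(p',q)=q\,g(p'/q)\ge q\,g(p/q).$$

Both right-hand sides equal $\Phi(p,q)$, so $\Phi^\uparrow(p,q)=\Phi(p,q)$.

For DAIR-SQ, $g(s)=(\frac12+\lambda)(1+s)-2\lambda\sqrt s$. This gives $\sqrt{s_*}=\frac{2\lambda}{1+2\lambda}$ and $g(s_*)=\frac{1+4\lambda}{2+4\lambda}$. For DAIR-L1, $g$ is affine on $[0,1]$ with endpoint values $\frac12+\lambda$ and $1$. The formulas for $\alpha$ follow. ∎

### A.3 Proof of the upper bounds (Proposition 3)

Each loss is convex and $\sqrt2\mathcal D_x$-Lipschitz in $\theta$. The same then holds for $L_S$ and $M_S$, and for $F_S^\uparrow$ by Lemma 2.

For a convex $G$-Lipschitz function on a closed convex set within distance $D$ of the starting point, the averaged projected subgradient method has error at most $GD/\sqrt T$ (Bubeck, 2015, Theorem 3.2). Starting from $0$, this error is $\Delta$.

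(a) We have $F_S(\hat\theta)\le\alpha F_S^\uparrow(\hat\theta)\le\alpha(\min_\Theta F_S^\uparrow+\Delta)\le\alpha(\min_\Theta F_S+\Delta)$.

(b) Convexity gives $\mathcal R(1,s)\le1-s$ on $[0,1]$, so $\mathcal R(p,q)\le\max\{p,q\}$. Thus $L_S\le M_S$ and $R_S\le M_S$. At a perfectly invariant model, $M_S=L_S$.

(c) For $K=2$, the loss is a strictly decreasing function of the margin, which is linear in $\theta$. The perfectly invariant models therefore form an explicit linear subspace. Minimize $L_S$ over its intersection with $\Theta$. ∎

## B Proof of the reduction (Proposition 7)

### B.1 Label Cover and decoding

A Label Cover instance is a bipartite graph $(U,V,E)$ with a map $\pi_{uv}:[n]\to[n]$ on each edge. A labeling $\sigma:U\cup V\to[n]$ satisfies $(u,v)$ if $\pi_{uv}(\sigma(u))=\sigma(v)$. We use the following theorem (Arora et al., 1998; Raz, 1998).

> For every $\zeta>0$ there are a constant $n$ and a polynomial-time reduction from 3SAT to Label Cover with $n$ labels. Satisfiable formulas give instances in which some labeling satisfies every edge. Unsatisfiable formulas give instances in which no labeling satisfies more than a fraction $\zeta$ of the edges.

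For a family $b$ of vectors in $\mathbb R^n$ indexed by $U\cup V$, define

$$P_{uv}(b)=\|b_u\|_1+\|b_v\|_1+\Lambda\sum_{i=1}^n\sum_\pm\big(\pm b_u(i)-b_v(\pi_{uv}(i))\big)_+ .$$

**Lemma 8.** *For all $B,\eta>0$ there are $\Lambda\in\mathbb N$ and $\zeta>0$, independent of $n$, with the following property. If no labeling satisfies more than a fraction $\zeta$ of the edges and $\mathbb E_{(u,v)\in E}P_{uv}(b)\le B$, then $\Pr_{(u,v)\in E}[\|b_u\|_2>\eta]\le\eta$.*

*Proof.* Put $Q=2B/\eta$ and $\beta=\eta^2/Q$. Choose $\Lambda\ge2Q/\beta$ and $\zeta<\eta\beta/(4Q)$.

Suppose the conclusion fails. By Markov's inequality, at least a fraction $\eta/2$ of the edges have both $\|b_u\|_2>\eta$ and $P_{uv}(b)\le Q$. Call these edges good.

Label each $u\in U$ by an index $\sigma(u)$ maximizing $|b_u(i)|$. Label each $v\in V$ uniformly from the list $\{i:b_v(i)\ge\beta/2\}$, or arbitrarily if the list is empty.

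On a good edge, $|b_u(\sigma(u))|\ge\|b_u\|_2^2/\|b_u\|_1\ge\beta$. Therefore

$$b_v\big(\pi_{uv}(\sigma(u))\big)\ge\beta-Q/\Lambda\ge\beta/2.$$

The list of $v$ thus contains the satisfying label, and it has at most $2Q/\beta$ elements. The expected fraction of satisfied edges is at least $\eta\beta/(4Q)>\zeta$, a contradiction. ∎

### B.2 Raising a loss by mean-zero noise

By symmetry, order each pair so that $\tilde z_j=(\tilde x_j,\tilde y_j)$ has the smaller loss $q_j$ under $w$. We choose a mean-zero random variable $\xi$ and vectors $h_j\in\mathbb R^K$, and write

$$q_j(\xi)=\ell(w\tilde x_j+\xi h_j,\ \tilde y_j).$$

**Option (a).** Let $\xi$ be a uniform sign and $a=w\tilde x_j$. Since $K\ge3$, there are distinct classes $c,c'\ne\tilde y_j$. Put $\mu=e^{a_c-a_{\tilde y_j}}$ and $\nu=e^{a_{c'}-a_{\tilde y_j}}$. For $s\ge0$, let

$$h_{j,c}=\operatorname{arsinh}(s/\mu),\qquad h_{j,c'}=-\operatorname{arsinh}(s/\nu),$$

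with all other entries zero. For both values of $\xi$,

$$\mu e^{\xi h_{j,c}}+\nu e^{\xi h_{j,c'}}=\big(\sqrt{\mu^2+s^2}+\xi s\big)+\big(\sqrt{\nu^2+s^2}-\xi s\big).$$

This does not depend on $\xi$, and it increases continuously from $\mu+\nu$ to $\infty$ with $s$. We can therefore choose $s$ so that

$$q_j(+1)=q_j(-1)=p_j.\tag{5}$$

**Option (b).** Let $h_j=-\kappa_je_{\tilde y_j}$, with $\kappa_j\ge0$ chosen so that $q_j(1)=q_j^*$. This is possible because the loss increases continuously and without bound in $\kappa_j$.

Let $\xi=1$ with probability $1-1/n_0$, and $\xi=1-n_0$ otherwise. In the second event $q_j(\xi)\in[0,q_j]$, so $\Phi(p_j,q_j(\xi))$ is bounded independently of $n_0$. For a large integer $n_0$,

$$\mathbb E\,\Phi(p_j,q_j(\xi))\le\Phi(p_j,q_j^*)+\delta\qquad\text{for all }j.\tag{6}$$

In both options, let $k_j$ be the index of a largest entry of $h_j$, and let $H=\max_j\operatorname{osc}(h_j)$.

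### B.3 Construction

Choose constants in the following order.

1. Let $\mathcal R_{\max}$ be the maximum of $\mathcal R$ on $[0,4mC+1]^2$. Choose $\omega\in(0,1]$ so that, within this square, changing one argument by at most $\omega$ changes $\mathcal R$ by at most $\delta/2$.
2. Choose a rational $\rho\in(0,\frac12]$ with $\rho\cdot\max\{2H+\log K,\ 2C,\ 4\mathcal R_{\max}\}\le\delta$.
3. Choose $\eta>0$ with $K(\eta+4\eta^2\,\mathbb E\xi^2/\omega^2)\le\rho$.
4. Take $\Lambda$ and $\zeta$ from Lemma 8 with this $\eta$ and $B=mC/\rho$. Reduce the formula to Label Cover with this $\zeta$.

Keep the coordinates of $S$. Add a coordinate, with unit vector $e_{j,v,i}$, for each $j\in[m]$, $v\in U\cup V$ and $i\in[n]$.

To draw a pair of $S'$, pick $j\in[m]$ and $(u,v)\in E$ uniformly, and then proceed as follows.

- **Main pair**, with probability $1-\rho$. Draw independent copies $\xi_1,\dots,\xi_n$ of $\xi$. Output
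$$\Big(z_j,\ \big(\tilde x_j+\textstyle\sum_i\xi_ie_{j,u,i},\ \tilde y_j\big)\Big).$$
- **Check pair**, with probability $\rho$. Draw $g$ uniformly from the $6n$ vectors
$$\pm e_{j,u,i},\qquad\pm e_{j,v,i},\qquad\Lambda\big(\pm e_{j,u,i}-e_{j,v,\pi_{uv}(i)}\big),\qquad i\in[n].$$
Output two copies of the sample $(-6n\,g,\ k_j)$.

All probabilities have a common denominator of size $O(|E|)$. By repeating pairs, we obtain $S'$ deterministically as an unweighted list of polynomial length. Its features are rational and have norm $O(1)$. Its pairs preserve labels whenever those of $S$ do.

Write $\theta_c$ for row $c$ of $\theta$, and set $b^{j,c}_v(i)=(\theta_{k_j}-\theta_c)\cdot e_{j,v,i}$ for $v\in U\cup V$. By (3), the loss of a check sample lies between

$$6n\max_c\big((\theta_{k_j}-\theta_c)\cdot g\big)_+\tag{7}$$

and the same quantity plus $\log K$. Summing over the $6n$ choices of $g$ gives

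$$\sum_g\big((\theta_{k_j}-\theta_c)\cdot g\big)_+=P_{uv}(b^{j,c}).\tag{8}$$

### B.4 Satisfiable formulas

Let $\sigma$ satisfy every edge. Let $\theta$ equal $w$ on the original coordinates. Set its column $(j,v,i)$ to $h_j$ if $i=\sigma(v)$, and to zero otherwise. All entries are $O(1)$, so $\|\theta\|_F=O(\sqrt d)$.

Let $\mathbf 1_\sigma$ be the family of indicator vectors of the labels. Then $P_{uv}(\mathbf 1_\sigma)=2$ on every edge. Each $b^{j,c}$ is a multiple of $\mathbf 1_\sigma$ with coefficient in $[0,H]$. By (7), the check pairs contribute at most $\rho(2H+\log K)\le\delta$ to $L_{S'}$. They contribute nothing to $R_{S'}$.

A main pair has losses $p_j$ and $q_j(\xi_{\sigma(u)})$. Option (a) now follows from (5), and option (b) from (6).

### B.5 Unsatisfiable formulas

Suppose $L_{S'}(\theta)\le C$. Let $w'$ be the restriction of $\theta$ to the original coordinates.

The added noise has mean zero, so Jensen's inequality gives $(1-\rho)L_S(w')\le L_{S'}(\theta)$. Hence $L_S(w')\le2C$, and

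$$L_S(w')\le L_{S'}(\theta)+2\rho C\le L_{S'}(\theta)+\delta.$$

In particular, every individual loss of $w'$ on $S$ is at most $4mC$.

The check pairs with index $j$ have total weight $\rho/m$. By (7) and (8), $\mathbb E_{(u,v)}P_{uv}(b^{j,c})\le mC/\rho=B$ for all $j$ and $c$. Lemma 8 gives $\Pr[\|b_u^{j,c}\|_2>\eta]\le\eta$.

In a main pair with index $j$, the added features shift the logits by a vector $s$ with $s_{k_j}-s_c=\sum_i\xi_ib_u^{j,c}(i)$. If $\operatorname{osc}(s)>\omega$, one of these sums exceeds $\omega/2$ in absolute value. Chebyshev's inequality and a union bound over $c$ give

$$\Pr[\operatorname{osc}(s)>\omega]\le K\big(\eta+4\eta^2\,\mathbb E\xi^2/\omega^2\big)\le\rho.$$

Outside this event, (4) shows that the pair's regularizer is within $\delta/2$ of its value on pair $j$ of $S$ under $w'$. Since $\mathcal R\ge0$,

$$R_{S'}(\theta)\ge(1-\rho)\big(R_S(w')-\tfrac\delta2-\rho\mathcal R_{\max}\big)\ge R_S(w')-\tfrac\delta2-2\rho\mathcal R_{\max}\ge R_S(w')-\delta.$$

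This proves (2). ∎

## C Proofs of the lower bounds

### C.1 A training set with no trade-off

Let

$$\mathcal G=\big\{(x,y):\ x\in\{-2,\dots,2\}^K,\ \ x_y>x_c\text{ for all }c\ne y\big\}.$$

For an integer $N\ge2$, put $t=\log N$ and $\tau_N=t/N$. The training set $S_N$ has two kinds of pairs.

- **Grid pairs**, equally weighted with total weight $1-1/N$. These are $\big((kx,y),((k+1)x,y)\big)$ for $(x,y)\in\mathcal G$ and $k\in\{1,2\}$.
- **One outlier pair** $\big((e_1,K),(0,K)\big)$, with weight $1/N$.

Asymptotic notation refers to $N\to\infty$. Each grid pair has weight bounded below by a positive constant.

For a model $w$, write $p(w)=\ell(we_1,1)$ and $P(w)=\ell(we_1,K)$. The first is the loss of a grid sample. The outlier pair has losses $P(w)$ and $\log K$. Softmax probabilities sum to one, so $e^{-P}\le1-e^{-p}\le p$. That is,

$$P(w)\ge\log\big(1/p(w)\big).\tag{9}$$

**Lemma 9.** *The model $tI$ has $M_{S_N}(tI)=(1+o(1))\tau_N$. For admissible $\mathcal R$ and fixed $\lambda,\varepsilon>0$:*

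*(a) $F^\uparrow_{S_N}(tI)=(\Phi(1,s_*)+o(1))\,\tau_N$;*

*(b) $\inf F_{S_N}\ge(\Phi(1,0)-o(1))\,\tau_N$;*

*(c) $\inf\{R_{S_N}(w):L_{S_N}(w)\le\log K-\varepsilon\}\ge(1-o(1))\,\tau_N$.*

*Proof.* Under $tI$, every grid loss is at most $K/N=o(\tau_N)$, and $t\le P\le t+\log K$. This gives the value of $M_{S_N}$. It also gives (a), because $\Phi^\uparrow$ is Lipschitz and $\Phi^\uparrow(t,0)=t\,\Phi(1,s_*)$.

For (b), it suffices to consider $w$ with $F_{S_N}(w)\le\Phi(1,0)\tau_N$. Then $p(w)=O(\tau_N)$, so (9) gives $P\ge(1-o(1))t$. The outlier pair alone contributes

$$\frac PN\,\Phi\Big(1,\frac{\log K}P\Big)\ge(\Phi(1,0)-o(1))\,\tau_N.$$

Suppose (c) fails. Then, for some $\varepsilon'>0$ and along a sequence $N\to\infty$, there are models $w=w^{(N)}$ with

$$L_{S_N}(w)\le\log K-\varepsilon,\qquad R_{S_N}(w)\le(1-\varepsilon')\tau_N.$$

All grid losses are bounded, and every grid pair has regularizer $O(\tau_N)\to0$. Write $w_c$ for the rows of $w$.

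*Step 1: each wrong class is tied or eliminated.* For $(x,y)\in\mathcal G$, the numbers $u_c(x)=\exp((w_c-w_y)\cdot x)$ are bounded. Pass to a subsequence on which they all converge, with limits $\bar u_c(x)$.

The loss at $(kx,y)$ tends to $\log\sum_c\bar u_c^k$. Since $\mathcal R$ is continuous and vanishes only on the diagonal, these limits agree for $k=1,2,3$. Hence

$$\sum_c\bar u_c(1-\bar u_c)^2=\sum_c\bar u_c-2\sum_c\bar u_c^2+\sum_c\bar u_c^3=0.$$

So every $\bar u_c(x)$ is $0$ or $1$. In particular,

$$\limsup\,(w_c-w_y)\cdot x\le0\qquad\text{for all }(x,y)\in\mathcal G\text{ and all }c.\tag{10}$$

*Step 2: one tie forces uniform guessing.* Suppose $\bar u_c(e_1)=1$ for some $c\ne1$, so that $(w_c-w_1)\cdot e_1\to0$. Applying (10) to the points $2e_1\pm e_k$, $k\ne1$, gives $(w_c-w_1)\cdot e_k\to0$. Thus $w_c-w_1\to0$.

Let $c'\notin\{1,c\}$. The grid points $e_1$ and $e_1-2e_c$ have label $1$. The grid points $e_c$ and $e_c-2e_1$ have label $c$. By (10) and $w_c-w_1\to0$, the inner product of $w_{c'}-w_1$ with each of these four points has nonpositive limit superior.

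The four points sum to zero, so all four inner products tend to zero. In particular $(w_{c'}-w_1)\cdot e_1\to0$, and the preceding argument gives $w_{c'}-w_1\to0$.

All row differences therefore vanish in the limit, and $L_{S_N}(w)\to\log K$. This is a contradiction, so $\bar u_c(e_1)=0$ for every $c\ne1$.

*Step 3: without ties, the outlier is inconsistent.* The grid pair $((e_1,1),(2e_1,1))$ has losses

$$p=\log\Big(1+\sum_{c\ne1}u_c(e_1)\Big),\qquad q=\log\Big(1+\sum_{c\ne1}u_c(e_1)^2\Big).$$

By Step 2, $q/p\to0$. Hence $\mathcal R(p,q)=p\,\mathcal R(1,q/p)=(1+o(1))p$, which forces $p=O(\tau_N)$. By (9), $P\ge(1-o(1))t$. Therefore

$$R_{S_N}(w)\ge\frac PN\,\mathcal R\Big(1,\frac{\log K}P\Big)\ge(1-o(1))\,\tau_N.$$

This contradicts the choice of $w$. ∎

### C.2 Proof of the consistency lower bound (Theorem 4)

Since $\tau_N\to0$ and $\tau_{N+1}/\tau_N\to1$, we can choose $N=N(\tau)$ so that $\tau_N/\tau\to1-\varepsilon/2$ as $\tau\to0$. Apply Proposition 7(a) to $S_N$ and $w=tI$, with $C=\log K$ and $\delta=\varepsilon\tau/8$.

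For a satisfiable formula, some perfectly invariant model has loss at most $(1+o(1))\tau_N+\delta$. This is at most $\tau$ when $\tau$ is small.

For an unsatisfiable formula, suppose $L_{S'}(\theta)\le\log K-\varepsilon$. The model $w'$ in (2) has $L_{S_N}(w')\le\log K-\varepsilon/2$. Lemma 9(c) then gives, for small $\tau$,

$$R_{S'}(\theta)\ge(1-o(1))\tau_N-\delta=\big(1-\tfrac58\varepsilon-o(1)\big)\tau>(1-\varepsilon)\tau.\qquad∎$$

### C.3 Proofs of the approximation lower bounds (Theorems 5 and 6)

Apply Proposition 7(b) to $S_N$ and $w=tI$, with $C=\log K$ and $\delta=1/N=o(\tau_N)$. For an unsatisfiable formula, every $\theta$ satisfies

$$F_{S'}(\theta)\ge\inf F_{S_N}-(1+\lambda)\delta.\tag{11}$$

If $L_{S'}(\theta)\le\log K$, this follows from (2). Otherwise it holds because $F_{S'}(\theta)>\log K=F_{S_N}(0)$.

**Theorem 5.** Use the targets $q_j^*=\max\{q_j,s_*p_j\}$. By Lemmas 2 and 9(a), a satisfiable formula gives a model with objective at most $(\Phi(1,s_*)+o(1))\tau_N$. By (11) and Lemma 9(b), an unsatisfiable formula gives $\inf F_{S'}\ge(\Phi(1,0)-o(1))\tau_N$. The ratio of these bounds tends to $\alpha$, so it exceeds $r$ for a large constant $N$. ∎

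**Theorem 6.** Use the targets $q_j^*=p_j$. A satisfiable formula gives a model with objective at most $M_{S_N}(tI)+2\delta=(1+o(1))\tau_N$.

Suppose that $F_{S_N}(w)\le\lambda t^2/(2N)$. Then $p(w)=O(t^2/N)$, so $P(w)\ge(1-o(1))t$ by (9). The outlier pair then contributes at least $(1-o(1))\lambda t^2/N$, which is impossible for large $N$. Hence $\inf F_{S_N}\ge\lambda t\,\tau_N/2$.

By (11), the ratio between the unsatisfiable and satisfiable cases is at least $(1-o(1))\lambda t/2$. This exceeds $r$ for a large constant $N$. ∎
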